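# Rumor Source Detection under Querying with Hidden Truth Probabilities: Optimal Budgets and a Percolation Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rumor spreads on a $d$-regular tree, $d\ge3$. A querier who sees a large snapshot must find the source with probability $1-\delta$ by questioning users who may lie. Choi et al. studied this problem when all users share one truth probability, and left hidden heterogeneous truth probabilities open. For i.i.d. hidden truth probabilities, we prove lower bounds against all policies and give matching algorithms as $\delta\to0$.

In interactive querying, identity answers are truthful and direction answers are no worse than random. The budget has a phase transition in the fraction $\sigma$ of *spammers*, who name a uniformly random direction. If $\sigma<1/(d-1)$ and nearly random users are at least polynomially likely (which is automatic when $\sigma>0$), the optimal budget is $(1+o(1))\log^2(1/\delta)/(4J)$, where $J$ is the tail exponent of a random minimum cut. If $\sigma=1/(d-1)$ and the other users are bounded away from random, it is $\Theta(\log^3(1/\delta))$. If $\sigma>1/(d-1)$, it is $\exp((c+o(1))\sqrt{\log(1/\delta)})$ for an explicit $c$.

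In batch querying, the optimal budget is $\Theta(\delta^{-1/\alpha})$ when the truth probabilities are at least $1/2$ and a fraction $\Theta(x^\alpha)$ of them lies within $x$ of $1/2$.

## I. Introduction

A snapshot of a diffusion does not reliably identify its source, even on a regular tree [4]. Choi, Moon, Woo, Son, Shin and Yi [1] therefore let the detector question infected users, who may answer untruthfully. In *simple batch querying*, users are asked whether they are the source. In *interactive querying with direction*, they are also asked who informed them.

Write $L=\log(1/\delta)$. For error probability $\delta$, the sufficient budgets stated in [1] are $O(\delta^{-1}/\log L)$ for batch querying and $O(L/\log L)$ for interactive querying. Both assume that all users tell the truth with the same known probability. The conclusion of [1] proposes to study hidden heterogeneous truth probabilities in both scenarios.

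We determine the cost of this extension. Each user has a hidden truth probability, drawn independently from a fixed law. Our main contributions are as follows.

- ***Interactive querying below the threshold.*** Suppose the fraction $\sigma$ of spammers is less than $1/(d-1)$, and a user is within $x$ of random guessing with probability at least polynomial in $x$. Then the optimal budget is $(1+o(1))L^2/(4J)$. To define $J$, weight each user by the inverse Shannon capacity of her answers. Then $J$ is the exponential decay rate of the tail of the minimum cut of the tree (Theorem 2).

- ***Interactive querying at and above the threshold.*** At $\sigma=1/(d-1)$ the budget is $\Omega(L^3)$, and this is tight when the other users are bounded away from random guessing (Theorem 3). For larger $\sigma$ the budget is $\exp((c+o(1))\sqrt L)$, and we compute $c$ (Theorem 4). One algorithm, with suitable parameters, attains all three bounds.

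- ***Simple batch querying.*** If the truth probabilities are at least $1/2$ and a fraction $\Theta(x^\alpha)$ lies within $x$ of $1/2$, the optimal budget is $\Theta(\delta^{-1/\alpha})$. Choosing the identity questions adaptively does not improve this order (Theorem 1).

For example, let the truth probabilities be uniform over the ranges allowed in [1], so that every user is biased toward the truth. The optimal budgets are then $\Theta(1/\delta)$ and $\Theta(L^2)$. Thus neither budget of [1] extends to hidden truth probabilities, whatever algorithm is used.

***Related work.*** Shah and Zaman [4] introduced rumor centrality. Confidence sets for the source were studied in [5], [6], and Addario-Berry et al. [7] showed that their optimal size is $\exp(\Theta(\sqrt L))$. Weighted path sums like those in Lemma 3 underlie the bounds of [5], [7].

The closest works are [1] and its sequels [2], [3]. The sequels allow both kinds of answers to be noisy and give necessary budgets within restricted classes of policies, again for homogeneous users. When all truth probabilities are bounded away from random guessing, known tools give small budgets. Noisy search [8], [9] inside the confidence set of [7] uses $O(L)$ interactive questions, and majority voting in that set uses $\exp(O(\sqrt L))$ batch questions.

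Qu et al. [10] combine querying with an EM estimate of user reliability. Boczkowski et al. [11] prove noise thresholds for tree search in a different model, where each node holds one permanent pointer. Our model of hidden reliabilities and the term "spammer" follow the crowdsourcing work of Karger, Oh and Shah [12]. Minimum-cut recursions on random trees belong to the class surveyed in [13], and change-of-measure bounds for adaptive experiments go back to Chernoff [14]. To our knowledge, no matching budget bounds were known for source detection with hidden truth probabilities.

## II. Model and Preliminaries

### A. Model

***Rumor diffusion.*** The network is the infinite $d$-regular tree, $d\ge3$. Put
$$b=d-1,\qquad a=1/(d-2).$$
The rumor starts at $v_1$ and crosses each edge after an independent exponential time of rate one. The snapshot $G_N$ consists of the first $N$ infected nodes. The querier sees $G_N$ and its uninfected neighbors with uniformly random labels, so the labels reveal nothing about the source.

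***Querying with hidden truth probabilities.*** Each question to an infected node costs one unit. The truth probabilities are i.i.d. and independent of the diffusion. The querier knows their law but not their values. Given the diffusion and these values, all answers are independent, including repeated answers of one user.

- ***Simple batch querying.*** After seeing the snapshot, the querier decides how often to ask each node the *identity question*, that is, whether it is the source. Different nodes may be asked different numbers of times. Node $v$ answers truthfully with probability $p_v\in[1/2,1]$.

- ***Interactive querying with direction.*** The querier chooses nodes and questions adaptively. As in [1], identity answers are truthful. Asked the *direction question*, a node $v\ne v_1$ names the neighbor who infected it with probability $q_v$. Otherwise it names a uniformly random other neighbor. The law $\nu$ of $q_v$ is supported on $[1/d,1]$.

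A node with $q_v=1/d$ is a *spammer*. We put
$$\sigma=\nu(\{1/d\}),\qquad \mu=b\sigma .$$

***Goal.*** Let $K_S(\delta)$ and $K_I(\delta)$ be the least budgets with which batch and interactive policies, respectively, can produce an estimate $\hat v$ satisfying
$$\limsup_{N\to\infty}\mathbb P[\hat v\ne v_1]\le\delta .$$
The budget must be respected on every run. We let $\delta\to0$ with $d$ and the laws fixed. The letters $c,C$ denote positive constants that may depend on these and may change from line to line. Logarithms are natural unless a base is shown.

### B. Preliminaries: Rumor Centrality

Let $R(v)$ be the rumor centrality of $v$, the number of infection orders of $G_N$ that start at $v$. Let $v_{RC}$ maximize it. We write $[u,v]$ for the path from $u$ to $v$, with a round bracket for an omitted endpoint. We use three known facts.

**(P1)** [4] Given the snapshot, the posterior probability $\pi(v)$ that $v$ is the source is proportional to $R(v)$. Root $G_N$ at any node $o$, and let $f^N_u$ be the fraction of its nodes in the subtree of $u$. Then
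$$\frac{R(v)}{R(o)}=\prod_{u\in(o,v]}\frac{f^N_u}{1-f^N_u}.\tag{1}$$
In particular, $R$ is nonincreasing along paths leaving $v_{RC}$.

**(P2)** [7, Proposition 3.1 and Remark 1.3] With $o=v_1$, each $f^N_u$ converges almost surely to a limit $f_u>0$. The split vectors $(f_w/f_u: w\text{ a child of }u)$ are independent and Dirichlet$(a,\dots,a)$. Hence $f_w$ is Beta$(a,1+a)$ for a neighbor $w$ of $v_1$. For a child $w$ of $u\neq v_1$, the variable $\log(f_u/f_w)$ is exponential with rate $a$.

**(P3)** [7, Theorem 1.2] For every $N$ and $\varepsilon\in(0,1)$, some set of at most $C\exp(C\sqrt{\log(1/\varepsilon)})$ nodes, computed from the snapshot, contains $v_1$ with probability at least $1-\varepsilon$.

We couple all $N$ through one infinite diffusion. When a property holds for all large $N$ on an event, Fatou's lemma gives the corresponding limiting probability bound. We use this without further comment.

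**Lemma 1.** *Let $\ell$ and $\Phi$ be the almost sure limits of $\mathrm{dist}(v_1,v_{RC})$ and $R(v_{RC})/R(v_1)$.*

*(a) $\mathbb P[\ell\ge k]\le C^k/k!$, and $\mathbb E\Phi^s<\infty$ for $0<s<1$.*

*(b) The event $\mathcal B$ that $f_u<2/5$ for all neighbors $u$ of $v_1$ has positive probability. On $\mathcal B$, for large $N$, we have $v_{RC}=v_1$ and $\pi(v)\ge\frac16\prod_{u\in(v_1,v]}f^N_u$ for all infected $v$.*

*(c) For every integer $H\ge1$, the following holds with probability at least $c$. For large $N$, every node $v$ within distance $H$ of $v_{RC}$ is infected and has $\pi(v)\ge e^{-CH^2}$.*

The proof is in the Appendix.

## III. Detection Using Simple Batch Queries

### A. Algorithm Based on Centrality Ranks

Sort the infected nodes by decreasing rumor centrality. Ask the $i$-th node the identity question $r_i=\lfloor K/(2i^2)\rfloor$ times, which uses at most $K$ questions. Output a node of maximum posterior probability given the snapshot and the answers.

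### B. Detection Performance

**Theorem 1.** *Suppose there are $\alpha,c_1,c_2>0$ such that*
$$c_1x^\alpha\le\mathbb P[p_v\le 1/2+x]\le c_2x^\alpha\qquad(0<x\le1/2).$$
*Then $K_S(\delta)=\Theta(\delta^{-1/\alpha})$. The lower bound also holds for adaptively chosen identity questions.*

A user within $K^{-1/2}$ of random guessing cannot be assessed with $K$ questions, and such users occur with probability of order $K^{-\alpha/2}$. One of them can be handled by eliminating the other candidates. Two cannot, which explains the error probability of order $K^{-\alpha}$.

## IV. Interactive Querying with Direction

### A. Challenges and the Minimum Cut

A user who appears to point away from her subtree may be a spammer who did so by chance. The relevant information per answer is therefore the divergence from a uniform answer,
$$I(q)=q\log(dq)+(1-q)\log\frac{d(1-q)}{d-1},\qquad 1/d\le q\le1 .$$
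This is also the capacity of the user's answer channel. Set $I(q)=0$ for $q<1/d$, and give node $v$ the weight
$$\kappa_v=1/I(q_v)\in[1/\log d,\ \infty].$$

An unreliable user can be bypassed by questioning her descendants. A *cut* of a rooted $b$-ary tree is a finite set of nodes that meets every infinite downward path from the root exactly once. Let $X_u$ be the least total weight of a cut of the subtree of $u$. Then
$$X_u=\min\Big\{\kappa_u,\ \sum_{w\text{ child of }u}X_w\Big\}.\tag{2}$$
A cut with a node $j$ levels below $u$ has at least $j+1$ nodes, one more for each branch passed on the way down. Hence
$$\text{a cut reaching } j \text{ levels below } u \text{ has weight at least } (j+1)/\log d.\tag{3}$$

Let $X$ have the law of $X_u$. For $\mu<1$ define
$$J=\sup\{\lambda>0:\ \mathbb Ee^{\lambda X}<\infty\}.$$
We use the following assumption. It holds whenever $\sigma>0$, and for uniform and Beta laws on $[1/d,1]$.

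**(A)** For some $\alpha>0$ and all small $x>0$, $\ \nu([1/d,\,1/d+x])\ge x^\alpha$.

**Proposition 1.** *If $\mu<1$ and (A) holds, then $0<J<\infty$ and $\mathbb P[X\ge x]=e^{-(J+o(1))x}$ as $x\to\infty$. If $0<\mu<1$ and all non-spammers have the same truth probability $q$, then*
$$J=I(q)\,\log\frac{(d-2)\,\mu^{-1/(d-2)}}{d-1-\mu}.$$

The proof is in the Appendix.

### B. Algorithm Based on Estimated Cuts

The algorithm has a weight threshold $B\ge1$, an evidence level $y$, and a centrality cutoff $t$. Root the snapshot at $v_{RC}$ and let
$$V_t=\{v: R(v)\ge e^{-t}R(v_{RC})\}.$$
An answer is *upward* if it names the neighbor toward $v_{RC}$. Let $D_u$ consist of $u$ and its descendants at most $\lceil 2B\log d\rceil$ levels below it.

> **CUT-Q$(B,y,t)$.** Repeat the following *round* with fresh questions. Stop as soon as the source identifies itself or the budget runs out.
>
> 1. Ask $v_{RC}$ the identity question, and queue its children that lie in $V_t$.
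> 2. While the queue is nonempty, remove a node $u$ and run TEST$(u)$. Unless the test discards $u$, queue the children of $u$ that lie in $V_t$.
>
> **TEST$(u)$.**
>
> 1. Ask each $w\in D_u$ the identity question and then $\lceil\sqrt y\rceil$ direction questions. Let $\hat q_w$ be the fraction of upward answers, and put $\hat\kappa_w=1/I(\hat q_w)$.
> 2. Find a cut $\Gamma\subseteq D_u$ of the subtree of $u$ that minimizes $\hat X=\sum_{w\in\Gamma}\hat\kappa_w$, breaking ties at random. If $\hat X>2B$, end the test without discarding $u$.
> 3. Ask each $w\in\Gamma$ another $r_w=\lceil(y+y^{9/10})\hat\kappa_w\rceil$ direction questions, and let $\bar q_w$ be their upward fraction. Discard $u$ if $r_wI(\bar q_w)\ge y$ for all $w\in\Gamma$.

For a fixed budget, all nodes the algorithm can reach are infected once $N$ is large.

***Rationale.*** Ruling out a subtree with error $e^{-y}$ costs about $yX$ questions. A minimum cut of weight $x$ occurs with probability about $e^{-Jx}$, and a budget $K$ then leaves an error of about $e^{-K/x}$. The worst value of $x$ gives error $e^{-2\sqrt{JK}}$. Short repeated rounds let the algorithm approach this error without knowing $x$.

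### C. Detection Performance

**Theorem 2.** *If $\sigma<1/(d-1)$ and (A) holds, then*
$$K_I(\delta)=(1+o(1))\,\frac{\log^2(1/\delta)}{4J}.$$

For example, let $d=3$, let a fraction $0<\sigma<1/2$ of the users be spammers, and let all others be perfectly truthful. Then $J=\log 3\cdot\log\frac1{4\sigma(1-\sigma)}$. An arbitrarily small fraction of spammers thus forces a budget of order $L^2$, and the constant diverges like $(1-2\sigma)^{-2}$ at the threshold.

**Theorem 3.** *If $\sigma=1/(d-1)$, then $K_I(\delta)=\Omega(\log^3(1/\delta))$. If also $\nu((1/d,\,1/d+x])=0$ for some $x>0$, then $K_I(\delta)=\Theta(\log^3(1/\delta))$.*

**Theorem 4.** *If $\sigma>1/(d-1)$, then, with $\mu=(d-1)\sigma$,*
$$\log K_I(\delta)=(2+o(1))\sqrt{\frac{\mu-1-\log\mu}{d-2}\,\log\frac1\delta}.$$

Above the threshold, the spammers percolate. Direction questions then improve on the confidence sets of [7] only in the constant of the exponent, and that constant does not depend on how reliable the non-spammers are.

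## V. Proofs of Results

### A. Proof of Theorem 1

*Lower bound.* By Lemma 1(c), with probability at least $c$ the two most likely nodes $u,w$ both have posterior at least $c$. Independently, with probability at least $cK^{-\alpha}$, both have truth probability at most $1/2+x$, where $x=1/(8\sqrt K)$.

Condition on such a snapshot and on all truth probabilities. The hypotheses $v_1=u$ and $v_1=w$ differ only in the answers of $u$ and $w$. By the chain rule, the relative entropy between the two transcript laws is at most
$$K\cdot2x\log\frac{1+2x}{1-2x}\le16Kx^2=\frac14,$$
even for an adaptive policy. By Pinsker's inequality, the two conditional error probabilities sum to at least $1/2$. The overall error is therefore at least $cK^{-\alpha}$.

*Upper bound.* Let $P_r^+$ and $P_r^-$ be the laws of the number of "yes" answers among $r$ answers of the source and of a non-source, averaged over $p_v$. Put
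$$\beta(r)=\sum_k\sqrt{P_r^+(k)P_r^-(k)},\qquad \xi=p_v-\tfrac12 .$$
For $r\ge1$ and integers $j\ge0$, let $A_j=[r/2+j\sqrt r,\ r/2+(j+1)\sqrt r)$. Hoeffding's inequality and the bound $2(x-z)_+^2\ge\frac23x^2-z^2$ for $x,z\ge0$ give
$$P_r^-(A_j)\le e^{-2j^2}\,\mathbb Ee^{-2r\xi^2},\qquad P_r^+(A_j)\le e^{(j+1)^2}\,\mathbb Ee^{-2r\xi^2/3}.$$
By the hypothesis on $p_v$, both expectations are at most $Cr^{-\alpha/2}$. Apply Cauchy–Schwarz on each $A_j$, sum over $j$, and use the symmetry $k\mapsto r-k$. This gives $\beta(r)\le C(r+1)^{-\alpha/2}$, which also holds for $r=0$. Hence $\beta(r_i)\le Ci^\alpha K^{-\alpha/2}$.

Let $\pi_i$ be the posterior of the $i$-th node given the snapshot. The answer laws under sources $i$ and $j$ are product measures that differ in two coordinates. The union bound with Bhattacharyya coefficients shows that the conditional error is at most
$$\sum_{i\ne j}\sqrt{\pi_i\pi_j}\,\beta(r_i)\beta(r_j)\le CK^{-\alpha}\Big(\sum_i\sqrt{\pi_i}\,i^\alpha\Big)^2\le CK^{-\alpha}\sum_i\pi_i\,i^{2\alpha+2}.$$
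The expectation of the last sum is a moment of the rank of the source. The $k$ nodes of largest posterior form an optimal confidence set of size $k$, so (P3) bounds this moment uniformly in $N$. The error is thus at most $CK^{-\alpha}$. ∎

### B. Two Tools for Interactive Querying

Fix a policy with budget $K$. By conditioning on its random seed, we may assume it is deterministic. Root the snapshot at $o=v_{RC}$, and let $|v|$ be the depth of $v$.

Consider a *reference experiment* with no source. All identity answers are "no". The root gives uniform direction answers. Every other node $u$ answers upward with probability $q_u$, and otherwise names a uniformly random child.

Let $n_u$ be the number of questions put to $u$, counting the final estimate as one more question. Thus $\sum_un_u\le K+1$. Call $v$ *untouched* if $n_v=0$. Give each direction answer the score $\log(d\rho)$, where $\rho$ is its probability in the reference experiment given the truth probabilities. Let $\Lambda_v$ be the total score of the answers of nodes in $[o,v]$. Every score is at most $\log d$, and a spammer's scores are zero.

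**Lemma 2.** *Let $K\ge2d$ and $\omega=\nu([1/d,\,1/d+1/K])$. Then*
$$\mathbb P[\hat v\ne v_1]\ \ge\ 4^{-d}\ \mathbb E\sum_{v\text{ untouched}}\pi(v)\,\omega^{|v|}e^{-\Lambda_v},$$
*where the expectation is over the snapshot, the truth probabilities and the reference experiment.*

*Proof.* Fix the snapshot, a node $v$, and a transcript $\tau$ in which all identity answers are "no" and $v$ is untouched. If $v$ is the source, then $\tau$ ends in an error. Moreover, every node outside $[o,v]$ then has the same answer law as in the reference experiment.

With probability $\omega^{|v|}$, every $u\in[o,v)$ has $q_u\le1/d+1/K$. This event is independent of the truth probabilities off the path. On it, each direction answer on the path has probability at least $(1-d/K)/d$.

Let $n$ be the number of direction answers on the path. Let $A$ be the product of the probabilities of the answers off the path. Since $(1-d/K)^K\ge4^{-d}$,
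$$\mathbb P[\tau\mid G_N,\ v_1=v]\ge4^{-d}\omega^{|v|}d^{-n}\,\mathbb EA .$$
If the reference probability $Q(\tau)$ of $\tau$, given the truth probabilities, is positive, then $Q(\tau)e^{-\Lambda_v}=d^{-n}A$. Multiply by $\pi(v)$, sum over $v$ and $\tau$, and average over the snapshot. ∎

The second tool counts plausible sources. Root the tree at $v_1$. For a node $s\neq v_1$ and a node $v$ that lies $k\ge0$ levels below it, put
$$T(s,v)=\sum_{w\in[s,v]}\log(f_s/f_w).$$
By (P2), this has the law of $T_k=\sum_{i=1}^kiE_i$, where the $E_i$ are independent exponentials of rate $a$. Define
$$M(z,t)=\sum_{k\ge0}z^k\,\mathbb P[T_k\le t],\qquad\gamma(z)=a(z-1-\log z).$$

**Lemma 3.** *Let $t\to\infty$.*

*(a) For fixed $z>1$, $M(z,t)\le e^{(2+o(1))\sqrt{\gamma(z)t}}$. Moreover, some $k=O(\sqrt t)$ satisfies $z^k\mathbb P[T_k\le t]\ge e^{(2-o(1))\sqrt{\gamma(z)t}}$.*

*(b) $M(1+t^{-1/2},t)=O(\sqrt t)$.*

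The proof is in the Appendix.

### C. Proof of the Lower Bound in Theorem 2

Let $K$ be large and put $x=\sqrt{K/J}$. Choose $k$ so that the number $m=db^{k-1}$ of nodes at depth $k$ is $\Theta(K^{3/8})$. Put
$$x_0=x/m,\qquad h=k+\lceil x_0\log d\rceil,\qquad H=h+\lceil\log_2(K+2)\rceil .$$
Then $x_0=\Theta(K^{1/8})$ and $H=O(K^{1/8})$. Fix a snapshot with the property in Lemma 1(c).

*Step 1: a large minimum cut.* Let $\mathcal E$ be the event that $\kappa_u\ge x$ whenever $|u|<k$, and $X_u\ge x_0$ whenever $|u|=k$. By (3), it depends only on nodes of depth less than $h$.

Since $I(q)\le d^2(q-1/d)^2$, assumption (A) gives
$$\mathbb P[\kappa_u\ge x]\ge x^{-\alpha}\quad\text{for large }x.\tag{4}$$
At most $m$ nodes have depth less than $k$. By Proposition 1,
$$\mathbb P[\mathcal E]\ge x^{-\alpha m}e^{-(J+o(1))mx_0}=e^{-Jx-o(\sqrt K)}.$$

Set $\bar X_u=1/\log d$ for $|u|\ge h$, and define $\bar X_u$ by recursion (2) for $|u|<h$. Then every node satisfies
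$$\bar X_u\le\kappa_u,\qquad \bar X_u\le\sum_{w\text{ child of }u}\bar X_w.\tag{5}$$
For $|u|=k$, the value $\bar X_u$ is the least weight of a cut within depth $h$, after the weights at depth $h$ are lowered to $1/\log d$. A cut that reaches depth $h$ still weighs at least $x_0$, by the node count behind (3). All other cuts keep their weights. So on $\mathcal E$ we have $\bar X_u\ge x_0$ at depth $k$, and therefore $\bar X_o\ge x$.

*Step 2: a poorly examined path.* Let $N_u$ be the sum of $n_w$ over the subtree of $u$. Walk down from $o$, always moving from $u$ to a child $w$ that minimizes $N_w/\bar X_w$. By (5),
$$\frac{N_w}{\bar X_w}\le\frac{N_u-n_u}{\bar X_u}\le\frac{N_u}{\bar X_u}-n_uI(q_u).$$
From depth $h$ on, each step at least halves $N_u$. Hence the node $v$ reached at depth $H$ is untouched. On $\mathcal E$, telescoping gives
$$\sum_{u\in[o,v]}n_uI(q_u)\le(K+1)/x.\tag{6}$$

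*Step 3: concentration.* The score $Z$ of an answer of $u\ne o$ has mean $I(q_u)$. Also $\mathbb EZ^2\le CI(q_u)$. Indeed, the ratio of the two sides is continuous on $(1/d,1]$, and both are of order $(q_u-1/d)^2$ near $1/d$.

Since $Z\le\log d$, we have $e^{sZ}\le1+sZ+ds^2Z^2/2$ for $0<s\le1$. Thus
$$\mathbb Ee^{sZ}\le e^{s(1+Cs)I(q_u)} .$$
This also holds at $o$, where $Z=0$. Condition on the truth probabilities and apply the bound to one answer at a time. For each fixed node $v'$ we obtain
$$\mathbb E\exp\Big(s\Lambda_{v'}-s(1+Cs)\sum_{u\in[o,v']}n_uI(q_u)\Big)\le1 .$$
By Markov's inequality and a union bound, with probability at least $1/2$ all nodes $v'$ at depth $H$ satisfy
$$\Lambda_{v'}\le(1+Cs)\sum_{u\in[o,v']}n_uI(q_u)+s^{-1}\log(2d^H).$$
Take $s=K^{-1/8}$. By (6), the node $v$ of Step 2 then has $\Lambda_v\le K/x+o(\sqrt K)$.

Finally, $\pi(v)\omega^H\ge e^{-CH^2}K^{-\alpha H}=e^{-o(\sqrt K)}$. Lemma 2 gives
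$$\liminf_{N\to\infty}\mathbb P[\hat v\ne v_1]\ge e^{-Jx-K/x-o(\sqrt K)}=e^{-(2+o(1))\sqrt{JK}}.$$
Hence $K_I(\delta)\ge(1-o(1))L^2/(4J)$. ∎

### D. Proofs of the Lower Bounds in Theorems 3 and 4

In both proofs we use $\omega\ge\sigma>0$.

*Theorem 3.* Let $K$ be large and $h=\lceil K^{1/6}\rceil$. Let $W_j$ count the nodes $u$ of depth $j$ for which $[o,u]$ consists of spammers. For $j\ge1$, given the earlier levels, $W_{j+1}$ is Binomial$(bW_j,1/b)$.

Let $k$ be the first depth with at least $9h$ nodes. Prescribing which of the $O(h)$ nodes up to that depth are spammers shows that $\mathbb P[W_k=9h]\ge e^{-Ch}$.

We now require $W_{k+i-3}=hi^2$ for $3\le i\le h$. Consecutive values grow by a factor less than $2\le b$, so they are feasible. We use the standard estimate
$$\mathbb P[\mathrm{Bin}(n,p)=j]\ge\frac1{n+1}\exp\Big(-\frac{(j-np)^2}{np(1-p)}\Big),\qquad 0\le j\le n .$$
In each step $np=hi^2$ and $j-np=h(2i+1)$, so each step has probability at least $e^{-Ch}$. Thus, with probability at least $e^{-Ch^2}$, there is a connected set of spammers that contains $o$, has at least $h^4/4$ nodes, and has depth $O(h)$.

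This set has at least $h^4/4$ outer neighbors, and their subtrees are disjoint. One of these subtrees receives $O(K/h^4)=O(h^2)$ questions. Descend in it, always moving to the child whose subtree received the fewest questions. After $\lceil\log_2(K+2)\rceil$ steps we reach an untouched node $v$, with $|v|=O(h)$ and $\Lambda_v\le Ch^2$.

By Lemmas 1(c) and 2, the limiting error is at least $e^{-Ch^2}\ge e^{-CK^{1/3}}$. Hence $K_I(\delta)\ge cL^3$. ∎

*Theorem 4.* Fix $\varepsilon\in(0,1)$, put $t=(1-\varepsilon)L$, and take $k=O(\sqrt t)$ from Lemma 3(a) with $z=\mu$. Condition on the event $\mathcal B$ of Lemma 1(b). Let $s$ be the neighbor of $v_1$ with the largest fraction, so that $f_s\ge1/d$. Both $\mathcal B$ and $s$ depend only on the split vector at $v_1$.

Let $W$ count the nodes $v$ that lie $k$ levels below $s$, satisfy $T(s,v)\le t$, and have only spammers on $[v_1,v]$. Then
$$\mathbb EW=\sigma^2\mu^k\,\mathbb P[T_k\le t]\ge e^{(2-o(1))\sqrt{\gamma(\mu)t}} .$$
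Since $W\le b^k$, we have $W\ge\mathbb EW/2$ with probability at least $\mathbb EW/(2b^k)\ge e^{-C\sqrt t}$.

Suppose $K+2\le\mathbb EW/2$. On the event just described, one of the counted nodes $v$ is untouched. It has $\Lambda_v=0$, and Lemma 1(b) gives $\pi(v)\ge\frac1{12}d^{-k-1}e^{-t}$ for large $N$. By Lemma 2, the limiting error is at least $e^{-t-C\sqrt t}$, which exceeds $\delta$ for small $\delta$. Therefore
$$\log K_I(\delta)\ge(2-o(1))\sqrt{\gamma(\mu)(1-\varepsilon)L}.$$
Let $\varepsilon\to0$. ∎

### E. Proof of the Upper Bound in Theorem 2

We first describe a single test. The proof of the following lemma is in the Appendix.

**Lemma 4.** *Fix $B\ge1$ and $\zeta>0$, and let $y$ be large. Given the diffusion and the truth probabilities, TEST$(u)$ has these properties.*

*(a) It costs at most $3By$.*

*(b) If the source is in the subtree of $u$, it discards $u$ with probability at most $e^{-y}$.*

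*(c) Otherwise, it is regular with probability at least $1-1/y$. Here "regular" means that either it discards $u$ at cost at most $(1+\zeta)yX_u$, or $\kappa_u>B$ and it costs at most $\zeta y$.*

*Setup for all three upper bounds.* Call the path $[v_{RC},v_1]$, which is constant for large $N$, the *spine*. Removing it leaves at most $d(\ell+1)$ rooted $b$-ary *side trees*. The spine is determined by the split vectors at its own nodes. So, given the spine, the split vectors and truth probabilities in the side trees are independent and keep their original laws.

Put $\ell_0=\lfloor L/\sqrt{\log L}\rfloor=o(L)$, and take $t=(1+\varepsilon)L$ for a fixed $\varepsilon\in(0,1)$. By Lemma 1(a) and Markov's inequality,
$$\mathbb P[\ell\ge\ell_0]+\mathbb P[\Phi\ge e^t]=o(\delta).$$
We condition on a spine for which neither event occurs. The spine then lies in $V_t$ for large $N$.

Draw in advance the answers for every possible test in every round. Given the diffusion and the truth probabilities, these tests are independent. Call a round *unlucky* if one of its tests of spine nodes would discard that node. A round that finishes without finding the source is unlucky. By Lemma 4(b), each round is unlucky with conditional probability at most $\ell_0e^{-y}$, independently of the other rounds and of all tests of side-tree nodes.

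*Choice of parameters.* Now assume $\mu<1$. Fix $0<\lambda<\lambda'<J$ and put $m=\mathbb Ee^{\lambda'X}$. Let $\kappa$ be the weight of the root of the tree defining $X$. By (2),
$$m=\mathbb E[e^{\lambda'X};\kappa<\infty]+\sigma m^b>\mathbb E[e^{\lambda X};\kappa<\infty]+\sigma m^b .$$
Since $\mathbb P[\kappa>B]\to\sigma$ as $B\to\infty$, we can choose $B$ large, and then $\zeta\in(0,\varepsilon)$ small, so that
$$\mathbb E[e^{\lambda X};\kappa\le B]+\big(e^{\lambda\zeta}\,\mathbb P[\kappa>B]+\zeta e^{3\lambda B}\big)m^b\le m.\tag{7}$$
Run CUT-Q with $y=\varepsilon L$, and consider its first $n_0=\lceil2/\varepsilon\rceil$ rounds.

*Cost of a round.* Mark a side-tree node if one of its $n_0$ tests is not regular. Given the diffusion and the truth probabilities, the marks are independent, each with probability at most $n_0/y\le\zeta$. Add further marks at random so that each conditional probability is exactly $\zeta$. The marks are then i.i.d. and independent of the diffusion and the truth probabilities.

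Let $(U_u)$ be the least nonnegative solution of
$$U_u=\begin{cases}X_u,& u\text{ unmarked and }\kappa_u\le B,\\ \zeta+\sum_wU_w,& u\text{ unmarked and }\kappa_u>B,\\ 3B+\sum_wU_w,& u\text{ marked},\end{cases}$$
where the sums run over the children of $u$. Truncate the recursion by setting $U=0$ at a given depth. Induction on that depth, using (7), bounds the exponential moment by $m$. Monotone convergence then gives $\mathbb Ee^{\lambda U_u}\le m$. In particular, the recursion terminates almost surely.

Induction from its terminal nodes, using (2), gives $U_u\ge X_u$. The same induction, using Lemma 4, shows that in each of the $n_0$ rounds the tests of nodes in the subtree of $u$ cost at most $(1+\zeta)yU_u$ in total. So each of these rounds costs at most $(1+\varepsilon)yS$, where
$$S=3B\ell_0+\sum_{\text{side roots }s}U_s,\qquad \mathbb Ee^{\lambda S}\le e^{3\lambda B\ell_0}m^{d\ell_0}=e^{o(L)}.$$

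*Error probability.* The first $n_0$ rounds are all unlucky with probability at most $e^{-2L+o(L)}$. Otherwise the algorithm can fail only if, for some $n\le n_0$, the first $n-1$ rounds are unlucky and $n(1+\varepsilon)yS>K$. By conditional independence and Markov's inequality, this has probability at most
$$\exp\Big(-(n-1)y-\frac{\lambda K}{(1+\varepsilon)ny}+o(L)\Big)\le\exp\Big(\varepsilon L-2\sqrt{\frac{\lambda K}{1+\varepsilon}}+o(L)\Big).$$
The right side is $o(\delta)$ when $K\ge(1+2\varepsilon)^3L^2/(4\lambda)$. Sum over $n\le n_0$, then let $\varepsilon\to0$ and $\lambda\to J$. ∎

### F. Proofs of the Upper Bounds in Theorems 3 and 4

Use the setup of Section V-E with $y=2L$, and consider only the first round. It is unlucky with probability $o(\delta)$, so it remains to bound its cost.

Call a side-tree node $u$ *open* if $\kappa_u>B$ or its test is not regular. A tested node that is not open is discarded. After opening further nodes at random as before, we may assume that nodes are open independently of each other and of the diffusion, with probability
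$$p=\min\{1,\ \mathbb P[\kappa>B]+1/y\}.$$

In a side tree with root $s$, every node $w$ has $1-f_w\ge1/2\ge f_s$. So (1) gives
$$\lim_{N\to\infty}\frac{R(v)}{R(v_{RC})}\le\prod_{w\in[s,v]}\frac{f_w}{f_s}=e^{-T(s,v)}.$$
Let $Y$ count the nodes $v$ of this side tree for which $T(s,v)\le t$ and all of $[s,v)$ is open. If $Y$ is finite, the counted nodes have finitely many children, and the children $w$ with $T(s,w)>t$ lie outside $V_t$ for large $N$. At most $Y$ nodes of the side tree are then tested.

**Lemma 5.** *Let $0<\eta\le1$, $z\ge(1+\eta)bp$ and $\lambda=\eta/(2bM(z,t))$. Then $\mathbb Ee^{\lambda Y}\le2$.*

*Proof.* Give a node $v$ the state $(\xi,\tau)=(\log(f_s/f_v),\,T(s,v))$. A child has state $(\xi+E,\ \tau+\xi+E)$, where $E$ is exponential with rate $a$. Define
$$g(\xi,\tau)=\sum_{k\ge0}z^k\,\mathbb P[\tau+k\xi+T_k\le t]\le M(z,t).$$
If $\tau\le t$, then $g=1+z\,\mathbb Eg'$, where $g'$ is the value of $g$ at a child.

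Let $Y_n$ be the count defining $Y$, started from a node in state $(\xi,\tau)$ and restricted to $n$ generations. We prove by induction that $\mathbb Ee^{\lambda Y_n}\le1+2\lambda g$. This is clear if $n=0$ or $\tau>t$, since then $Y_n=0$.

Otherwise, let $\Sigma$ be the sum of $2\lambda g'$ over the $b$ children. Then $\Sigma\le\eta\le1$, so $e^\Sigma\le1+(1+\eta)\Sigma$. Given the states of the children, their subtrees are independent. The induction hypothesis gives
$$\mathbb Ee^{\lambda Y_n}\le e^\lambda\big(1-p+p\,\mathbb Ee^\Sigma\big)\le e^\lambda\big(1+2\lambda(g-1)\big).$$
Since $1+2\lambda g\le2$, the right side is at most $e^\lambda(1-\lambda)(1+2\lambda g)\le1+2\lambda g$. Let $n\to\infty$ at the state $(0,0)$. ∎

By Lemma 5, the sum of the counts $Y$ over all side trees exceeds $2L/\lambda$ with probability at most $2^{d\ell_0}e^{-2L}=o(\delta)$. The spine contributes fewer than $\ell_0$ tests, and each test costs at most $6BL$. Hence, for fixed $B$,
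$$K_I(\delta)=O\big(L^2M(z,t)/\eta\big).\tag{8}$$

*Theorem 3.* By the gap assumption, we can choose $B$ with $\mathbb P[\kappa>B]=\sigma$. Then $bp\le1+b/y$. For small $\delta$ we may take $z=1+t^{-1/2}$ and $\eta=t^{-1/2}/2$. Lemma 3(b) and (8) give $K_I(\delta)=O(L^3)$. ∎

*Theorem 4.* Fix $z>\mu$. Choose a large $B$ and a small fixed $\eta$ so that $(1+\eta)bp\le z$ for small $\delta$. Lemma 3(a) and (8) give
$$\log K_I(\delta)\le(2+o(1))\sqrt{\gamma(z)(1+\varepsilon)L}.$$
Let $z\to\mu$ and $\varepsilon\to0$. ∎

## VI. Conclusion

With hidden truth probabilities, the query budget is governed by the least informative users. Under the assumptions of Theorems 2–4, the interactive budget changes from order $L^2$ to $L^3$ to $\exp(\Theta(\sqrt L))$ as the fraction of spammers reaches and then passes $1/(d-1)$. Under the assumption of Theorem 1, the batch budget is polynomial in $1/\delta$.

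Our results are asymptotic and concern regular trees. We have not determined the constant at the threshold, the order at the threshold without the gap assumption, or the budget below the threshold when (A) fails.

## Appendix

### A. Proof of Lemma 1

(a) The nodes with $f_u>1/2$ form a path starting at $v_1$, and almost surely no $f_u$ equals $1/2$. If this path is finite, then by (1) its last node is $v_{RC}$ for large $N$.

Along a fixed path of length $k$ from $v_1$, the fractions $x_1,\dots,x_k$ have joint density at most $C^k$ on the region $1>x_1>\dots>x_k>1/2$. Indeed, the density of $x_1$ is bounded there, and the transition density $ax_i^{a-1}/x_{i-1}^a$ is at most $2$.

For $0\le s<1$, integrate $\prod_i(1-x_i)^{-s}$ against this density over that region, and sum over the at most $d^k$ paths. The result is at most $(C/(1-s))^k/k!$. The case $s=0$ shows that the path is finite and bounds $\mathbb P[\ell\ge k]$. By (1), summing over $k$ bounds $\mathbb E\Phi^s$.

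(b) The event $\mathcal B$ has positive probability because $1/d<2/5$. On $\mathcal B$, for large $N$, every factor in (1) is at most $2/3$, so $v_{RC}=v_1$. The fractions at depth $k$ sum to at most one. Hence
$$\sum_{|v|=k}\frac{R(v)}{R(v_1)}\le\Big(\frac23\Big)^{k-1}\sum_{|v|=k}\frac{f_v^N}{1-f_v^N}\le\frac53\Big(\frac23\Big)^{k-1}.$$
Summing over $k\ge1$ gives $\pi(v_1)\ge1/6$, and (1) gives the claim.

(c) Every split ratio has a finite moment of order $-a/2$. So for $|u|=H$ and any $A>0$, we have $\mathbb P[f_u\le e^{-AH}]\le C^He^{-aAH/2}$. Choose $A$ so large that the union bound over depth $H$ is at most $\mathbb P[\mathcal B]/2$ for every $H\ge1$. Fractions decrease with depth, so the claim follows from (b). ∎

### B. Proof of Proposition 1

Choose $B$ with $b\,\mathbb P[\kappa>B]<1$. The nodes joined to the root by a path of weights greater than $B$ form a subcritical branching process with bounded offspring. Its size has an exponential moment. The first nodes of weight at most $B$ form a cut, whose weight is at most $B(1+b\cdot\text{size})$. Hence $J>0$.

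Put $\psi(n)=-\log\mathbb P[X\ge n]$ and $\phi(n)=-\log\mathbb P[\kappa\ge n]$. By (4), $\phi(n)=O(\log n)$ as $n\to\infty$. By (3), $X\ge n$ holds whenever all nodes of depth less than $n\log d$ have weight at least $n$, so $\psi(n)$ is finite. Applying (2) to the root and two of its children gives
$$\psi(n+n')\le\psi(n)+\psi(n')+\phi(n+n').$$
Hammersley's subadditivity theorem [15] states that this inequality, with $\phi$ nondecreasing and $\sum_n\phi(n)/n^2<\infty$, implies that $\psi(n)/n$ converges to a limit less than $+\infty$. By monotonicity the convergence extends to real arguments. The limit is the exponential decay rate of the tail of $X$, so it equals $J$.

Now suppose all non-spammers have truth probability $q$. Then $X=1/I(q)$ if the root is not a spammer. Otherwise $X$ is a sum of $b$ independent copies of itself. So if $m=\mathbb Ee^{\lambda X}$ is finite, then
$$(1-\sigma)e^{\lambda/I(q)}=m-\sigma m^b\le\frac{d-2}{d-1}\,\mu^{-a},$$
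where the right side is the maximum of $m-\sigma m^b$, attained at $m_*=\mu^{-a}\ge1$.

Conversely, suppose the left side is at most this maximum. The spammer cluster of the root is finite, so truncating the recursion and using induction gives $\mathbb Ee^{\lambda X}\le m_*$. Solving for $\lambda$ yields the formula. ∎

### C. Proof of Lemma 3

For $\theta>0$ put
$$\Pi_k=z^k\,\mathbb Ee^{-\theta T_k}=\prod_{i=1}^k\frac{za}{a+\theta i},$$
so that $M(z,t)\le e^{\theta t}\sum_k\Pi_k<\infty$.

(a) Write $\gamma=\gamma(z)$ and $x_*=a(z-1)$. Direct integration gives
$$\int_0^{x_*}\log\frac{za}{a+x}\,dx=\int_0^{x_*}\frac{x}{a+x}\,dx=\gamma .$$
The first integrand is decreasing and changes sign at $x_*$, so $\Pi_k\le e^{\gamma/\theta}$ for all $k$. The factors with $i\ge2za/\theta$ are at most $1/2$. Hence
$$M(z,t)\le(2za/\theta+3)\,e^{\theta t+\gamma/\theta}.$$
Taking $\theta=\sqrt{\gamma/t}$ gives the upper bound.

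For the lower bound, fix $\varepsilon\in(0,1)$ and take $\theta=\sqrt{(1+\varepsilon)\gamma/t}$ and $k=\lfloor x_*/\theta\rfloor$. The first integral gives $\log\Pi_k=(1+o(1))\gamma/\theta$.

Tilt the law by $e^{-\theta T_k}$. The $E_i$ remain independent and now have rates $a+\theta i$. By the second integral, $T_k$ has tilted mean $(1+o(1))\gamma/\theta^2$. Its tilted variance is at most $k/\theta^2=O(\theta^{-3})$. By Chebyshev's inequality, $(1-\varepsilon)\gamma/\theta^2\le T_k\le t$ with tilted probability at least $1/2$. Undoing the tilt gives
$$z^k\,\mathbb P[T_k\le t]\ge\tfrac12\,\Pi_k\,e^{(1-\varepsilon)\gamma/\theta}=e^{(2-\varepsilon-o(1))\gamma/\theta}.$$
Let $\varepsilon\to0$ slowly.

(b) Put $\varepsilon=t^{-1/2}\le1$ and $\theta=a/t$. The $i$-th factor of $\Pi_k$ is $(1+\varepsilon)/(1+i\varepsilon^2)$. Any product of factors with $i<3/\varepsilon$ is at most $e^3$, and every later factor is at most $1/(1+\varepsilon)$. Hence $\sum_k\Pi_k=O(1/\varepsilon)$, while $e^{\theta t}=e^a$. ∎

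### D. Proof of Lemma 4

(a) The size of $D_u$ does not depend on $y$, so Step 1 costs $O(\sqrt y)$. Step 3 runs only if $\hat X\le2B$, and then costs at most $(1+o(1))y\hat X$.

(b) A source in $D_u$ is found in Step 1. Otherwise the source lies strictly below some $w\in\Gamma$. This node answers upward with probability $(1-q_w)/b\le1/d$. For $q\ge1/d$, the quantity $I(q)$ is the relative entropy of Bernoulli$(q)$ from Bernoulli$(1/d)$. Given Steps 1 and 2, the Chernoff bound therefore yields $\mathbb P[r_wI(\bar q_w)\ge y]\le e^{-y}$.

(c) Every $w\in D_u$ now answers upward with probability $q_w$. For large $y$, every estimate uses at least $\sqrt y$ answers. By Hoeffding's inequality, all $\hat q_w$ and $\bar q_w$ are within $y^{-1/5}$ of $q_w$, except with probability $O(\exp(-2y^{1/10}))\le1/y$.

Assume they are. The function $I$ has modulus of continuity $O(x\log(1/x))$ as $x\to0$. So $I(\hat q_w)$ and $I(\bar q_w)$ differ from $I(q_w)$ by $o(y^{-1/10})$.

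By (3), a cut of true weight at most $2B$ lies in $D_u$. Its nodes have $I(q_w)\ge1/(2B)$, so its estimated weight is within a factor $1+o(1)$ of its true weight. There are two cases.

- If $\hat X>2B$, then $X_u>B$ and hence $\kappa_u>B$. The test costs $O(\sqrt y)\le\zeta y$.

- If $\hat X\le2B$, then $\hat X\le(1+o(1))X_u$. This is immediate when $X_u>2B$, and otherwise follows from the preceding paragraph. Each $w\in\Gamma$ has $I(\hat q_w)\ge1/(2B)$, so
$$r_wI(\bar q_w)\ge y\,(1+y^{-1/10})\big(1-o(y^{-1/10})\big)\ge y.$$
Thus $u$ is discarded. Since $X_u\ge1/\log d$, the total cost is at most $(1+\zeta)yX_u$. ∎
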